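# Is Model Collapse Only Postponed? Variational Autoencoders Trained on Accumulating Data End at a Single Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping real data alongside every generation of synthetic data is a standard defense against model collapse. Gerstgrasser et al. (2024) supported it with three experiments, but in one of them, on variational autoencoders (VAEs), test error kept rising and minor visual attributes disappeared. We ask where that drift ends, and what is lost first. We prove that it ends in complete collapse. For every dataset and every Gaussian encoder network with bounded weights, exactly trained VAEs with unrestricted decoders almost surely output one fixed image after finitely many generations, although no real image is ever discarded. For unrestricted encoders we also determine the path to collapse, in the limit of many synthetic samples and small decoder variance $\sigma^2$. The loop performs centroid-linkage hierarchical clustering: generation $n$ outputs the dendrogram of the real data cut at height $\sigma\sqrt{2\log\log n}$. The collapse generation $N$ satisfies $\log N\sim \frac{\sigma^2}{2H^2}e^{H^2/2\sigma^2}$, where $H$ is the largest merge height.

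## 1 Introduction

Generative models increasingly train on their predecessors' outputs. When these outputs *replace* the earlier data, the models degrade (Shumailov et al., 2023; Alemohammad et al., 2023). Gerstgrasser et al. (2024) argued that the outcome changes when data *accumulate*. In linear regression, they proved that test error then grows by a factor of at most $\pi^2/6$. Later work extended this stability to regular parametric likelihood models (Dey & Donoho, 2024; Barzilai & Shamir, 2025).

One of the original experiments does not fit. With accumulating data, VAEs trained on faces kept major attributes, stopped generating glasses and accessories, and slowly lost test performance. The authors left this discrepancy open. Their Appendix D describes the usual way of sampling a VAE: draw a latent vector from the prior and record the decoder's output. No observation noise is added. The synthetic data therefore do not follow the fitted likelihood model, and the stability theorems do not apply.

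We analyze this loop with nonlinear encoders and decoders. We first show that it collapses completely in finite time, for any dataset (Sec. 2). We then show, for unrestricted encoders, that it erases distinctions one merge at a time, following a classical clustering algorithm on a doubly exponential clock (Sec. 3). Together, these results show that a loop can look stable for an enormous number of generations and still be certain to collapse.

## 2 Accumulating Data Does Not Avoid Collapse in Variational Autoencoders

### 2.1 Notation and Preliminaries

**Real Data.** Let $x_1,\dots,x_T\in\mathbb R^d$ have empirical measure $\mu_1$ and convex hull $K$, of diameter $R>0$. For a law $\mu$ with mean $m$, write $\operatorname{Var}(\mu)=\int|x-m|^2d\mu$.

**Models.** The prior is $\gamma=\mathcal N(0,I_k)$, with any $k\ge1$. For a fixed $\sigma>0$, an encoder $x\mapsto q_x$ and a decoder $g$ incur the standard loss
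$$\mathcal L(q,g;\mu)=\int\Big[\mathbb E_{z\sim q_x}\frac{|x-g(z)|^2}{2\sigma^2}+\mathrm{KL}(q_x\|\gamma)\Big]\mu(dx).$$
Changing $\sigma$ is equivalent to reweighting the KL term. The decoder ranges over all measurable maps $\mathbb R^k\to\mathbb R^d$. We consider two kinds of encoder.

- *Gaussian encoders.* Here $q_x=\mathcal N(a(x),\Sigma(x))$ with $\Sigma(x)$ positive definite. The pair $(a,\Sigma)$ ranges over a family $\mathcal E$ of continuous maps on $K$ that is compact in the uniform norm and contains $(0,I_k)$. An example is a fixed network with continuous activations that outputs means and log-variances through a final linear layer, with weights in a closed ball about zero.
- *Free encoders.* Here $q$ is any Markov kernel.

**Synthetic Data Generation.** Generation $n$ chooses, measurably, any minimizer $(q_n,g_n)$ of $\mathcal L(\cdot,\cdot\,;\mu_n)$. Let $\nu_n$ be the law of $g_n(z)$ for $z\sim\gamma$. The pool becomes
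$$\mu_{n+1}=\frac{n\mu_n+\hat\nu_n}{n+1}.$$
In the *sampled loop*, $\hat\nu_n$ is the empirical measure of $T$ independent draws from $\nu_n$. In the *population loop*, $\hat\nu_n=\nu_n$.

**Collapse Time.** Let $N$ be the first generation for which $\nu_N,\nu_{N+1},\dots$ are all the same point mass, with $N=\infty$ if there is none. From generation $N$ on, the decoder is constant. Its mean squared reconstruction error is then at least the full variance of the test distribution.

Throughout, $G(a)=\exp(-a^2/2\sigma^2)$. Proofs are in App. B.

### 2.2 Complete Collapse in Finite Time

**Theorem 1.** *With Gaussian encoders, for every dataset, every $\sigma>0$ and every family $\mathcal E$ as above, $N<\infty$ almost surely in both loops.*

An optimal decoder outputs weighted averages of training points, so some shrinkage is to be expected. This alone does not prove collapse. The average of the encoder distributions need not match the prior, so sampling can overrepresent rare points and shift the mean. Moreover, distant latent vectors can decode to the extremes of the original data, however small their share of the pool.

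The proof rests on a different observation. Separating two *nearby* points requires a very distant latent vector. Such vectors are too rare to keep replenishing the edge of the distribution.

Free encoders admit an explicit bound.

**Theorem 2.** *With free encoders, in both loops and for all $n\ge1$,*
$$\mathbb P(N>n)\le \frac{2R^2}{\sigma^2}\,e^{4R^2/\sigma^2}\,(n/2)^{-G(R)}.$$

This bound becomes useful only when $n$ is doubly exponential in $R^2/\sigma^2$. The next section shows that such delays really occur.

## 3 Accumulating Data Performs Hierarchical Clustering

### 3.1 Precise Characterization of the Path to Collapse

Suppose the data points are distinct. *Centroid linkage* starts from $\pi_0=\mu_1$. For $j=1,\dots,T-1$, it forms $\pi_j$ by replacing the two closest atoms of $\pi_{j-1}$ with one atom of their combined mass, placed at their center of mass. The distance $h_j$ between the two atoms is the *height* of the merge. We assume there are no ties: each closest pair is unique and the heights are distinct. Put $H=\max_j h_j$.

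**Theorem 3.** *Fix such a dataset, run the population loop with free encoders, and let $\sigma\to0$.*

*(a) Let $r>0$ differ from every height. Let $j$ be the number of merges preceding the first merge of height greater than $r$, with $j=T-1$ if there is none. Then*
$$\nu_n\to\pi_j\ \text{ weakly}\qquad\text{for } n=\big\lceil\exp\exp(r^2/2\sigma^2)\big\rceil .$$

*(b) The collapse time satisfies*
$$\log N=(1+o(1))\,\frac{\sigma^2}{2H^2}\,\exp\Big(\frac{H^2}{2\sigma^2}\Big).$$

The two exponentials have separate sources. The VAE confuses two modes at distance $s$ with probability of order $G(s)$, and each confusion pulls their reconstructions together. Accumulation gives generation $n$ a weight of about $1/n$, so these pulls add up to order $G(s)\log n$. In the $\pi^2/6$ argument the perturbations have mean zero, and only the summable weights $1/n^2$ matter. Here the perturbations share a direction, and the harmonic series diverges.

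For two data points $H=R$. So the constant in the double exponential of Theorem 2 cannot be improved.

### 3.2 The Role of Decoder Noise

**Proposition 4.** *In the population loop with free encoders, suppose generation $n$ adds $\nu_n*\mathcal N(0,\sigma^2I_d)$ to the pool in place of $\nu_n$. Then $\nu_n=\nu_1$ for all $n$.*

The drift in Theorem 3 is therefore caused entirely by recording decoder outputs without their noise.

## 4 Discussion

For the VAEs studied here, accumulation postpones collapse and does not prevent it. The constant decoder eventually becomes the global optimum, so the collapse is not a failure of optimization. In the taxonomy of Gerstgrasser et al. (2024) this is modal collapse, the end state they observed when replacing data. Reconstruction error stays bounded, but this holds under replacement too, because all outputs lie in $K$. **Appendix A discusses related work.**

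Our results assume exact training, an unrestricted decoder and a fixed $\sigma$. Theorem 3 further assumes free encoders and no sampling error. It agrees qualitatively with the loss of accessories before major attributes, but it does not predict the rate in that experiment, and we have run no experiments. The collapse rate for Gaussian encoders remains open, as does the behavior of decoders of limited capacity.

## References

- Alemohammad et al. (2023). Self-consuming generative models go MAD. arXiv:2307.01850.
- Barzilai & Shamir (2025). When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.
- Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Cheng (1995). Mean shift, mode seeking, and clustering. *IEEE TPAMI*.
- Dey & Donoho (2024). Universality of the π²/6 pathway in avoiding model collapse. arXiv:2410.22812.
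- Gerstgrasser et al. (2024). Is model collapse inevitable? arXiv:2404.01413.
- Geshkovski, Koubbi, Polyanskiy & Rigollet (2024). Dynamic metastability in the self-attention model.
- Kazdan et al. (2024). Collapse or thrive? Perils and promises of synthetic data in a self-generating world.
- Lindsay (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*.
- Marchi et al. (2024). Heat death of generative models in closed-loop learning.
- Qiao et al. (2026). When sample selection bias precipitates model collapse. arXiv:2606.13732.
- Rezende & Viola (2018). Taming VAEs. arXiv:1810.00597.
- Rose, Gurewitz & Fox (1990). Statistical mechanics and phase transitions in clustering. *Physical Review Letters*.
- Russo & Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Shumailov et al. (2023). The curse of recursion. arXiv:2305.17493.
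- Zhu et al. (2024). Analyzing and mitigating model collapse in rectified flow models. arXiv:2412.08175.

## A Discussion of Prior and Related Work

**Accumulating Data.** Dey & Donoho (2024) and Barzilai & Shamir (2025) prove stability when synthetic data are drawn from a regular fitted likelihood. Barzilai & Shamir also construct special families that collapse despite accumulation. Kazdan et al. (2024) analyze Gaussian fitting and kernel density estimation. Other known causes of collapse include sampling temperature (Marchi et al., 2024) and biased selection (Qiao et al., 2026). Theorem 1 concerns a standard loss and sampler, and holds for every dataset.

**Autoencoders.** The closest collapse theorem we know is that of Zhu et al. (2024), who prove geometric decay for self-consuming *linear* denoising autoencoders and point to fresh noise or real data as remedies. We know of no earlier collapse theorem for nonlinear VAEs with accumulating data. The weighted-average form of the optimal decoder appears in Rezende & Viola (2018). They also observe modes merging as the KL weight increases on a fixed dataset, as in deterministic annealing (Rose et al., 1990). In Theorem 3 that weight is the same in every generation, and retraining causes the merges.

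**Clustering Dynamics.** Repeated local averaging forms clusters in blurring mean shift (Cheng, 1995). Successive merges on separated time scales occur in self-attention dynamics (Geshkovski et al., 2024). Those systems move particles of fixed mass by an explicit rule. Our loop solves a nonparametric optimization problem at each step, retains all past outputs, and transfers mass between modes.

**Proof Techniques.** Lemma 5 is the standard sub-Gaussian information bound, as used by Russo & Zou (2016). Lemma 6 restates the optimality conditions for mixture likelihoods (Lindsay, 1983). The proof of Theorem 1 combines limit trajectories from stochastic approximation (Benaïm, 1999) with De Giorgi's level-set iteration. Proposition 4 is an instance of the familiar fact that a likelihood maximizer is unchanged by adding its own distribution to the data.

## B Proofs of Mathematical Results

### B.1 A Criterion for Permanent Collapse

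**Lemma 5.** *For either kind of encoder and either loop, suppose $\mu_n$ has mean $m$ and*
$$\int|x-m|^2e^{4R|x-m|/\sigma^2}\mu_n(dx)\le\sigma^2/2. \tag{1}$$
*Then $N\le n$. In particular, $\operatorname{Var}(\mu_n)\le\frac{\sigma^2}{2}e^{-4R^2/\sigma^2}$ suffices.*

*Proof.* All pools lie in $K$, as shown in B.2 and B.3. For $X\sim\mu_n$ we have
$$\log\mathbb E e^{\langle t,X-m\rangle}\le\sigma^2|t|^2/4 .$$
For $|t|\le4R/\sigma^2$ this follows from (1) and $e^u\le1+u+u^2e^{|u|}/2$. For larger $t$ it follows from $|X-m|\le R$. By the Donsker–Varadhan inequality, every law with mean $b$ therefore has KL divergence at least $|b-m|^2/\sigma^2$ from $\mu_n$.

Let $Z\sim q_X$ and $B=\mathbb E|\mathbb E[X|Z]-m|^2$. The KL term of the loss is at least $I(X;Z)\ge B/\sigma^2$. Hence
$$2\sigma^2\mathcal L\ge\operatorname{Var}(\mu_n)+B+\mathbb E|g(Z)-\mathbb E[X|Z]|^2 .$$
The pair $q_x\equiv\gamma$, $g\equiv m$ attains $2\sigma^2\mathcal L=\operatorname{Var}(\mu_n)$. So every minimizer has $g(Z)=m$ almost surely and a zero KL term. Thus $Z\sim\gamma$ and $\nu_n=\delta_m$. Adding mass at $m$ preserves both the mean and (1), and induction finishes the proof. ∎

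### B.2 Proof of Theorem 1

Given $q\in\mathcal E$ and a pool $\mu$, the optimal decoder is, almost everywhere,
$$g_{q,\mu}(z)=\int x\,\mu^z(dx)\in K,\qquad \mu^z(dx)=\frac{q_x(z)\,\mu(dx)}{\int q_{x'}(z)\,\mu(dx')}.$$
For each $z$ this is continuous in $(q,\mu)$, with the weak topology on $\mu$. The resulting loss is continuous in $q$, so minimizers exist.

The function $\log q_x(z)$ is quadratic in $z$. By compactness of $\mathcal E$, its coefficients are equicontinuous in $x$. So there is a finite nondecreasing $\omega$ with $\omega(0+)=0$ such that, for all $q\in\mathcal E$,
$$|\log q_x(z)-\log q_{x'}(z)|\le\omega(|x-x'|)\,\Lambda,\qquad\Lambda=1+|z|^2. \tag{2}$$
By Lemma 5, it suffices to show that almost surely some point mass is a limit point of $(\mu_n)$.

**Step 1: limit trajectories.** Write $\mu(\varphi)=\int\varphi\,d\mu$. By the martingale strong law and separability of $C(K)$, almost surely
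$$\mu_n(\varphi)-\frac1n\sum_{j<n}\nu_j(\varphi)\to0\qquad\text{for all }\varphi\in C(K). \tag{3}$$
Fix such a realization. Consider the paths $t\mapsto\mu_{\lceil e^{\tau+t}\rceil}$ for $t\in\mathbb R$. Since $\mu_n\ge(j/n)\mu_j$ for $j\le n$, they are asymptotically equicontinuous as $\tau\to\infty$. Their locally uniform subsequential limits form a nonempty compact set $\Omega$ that is invariant under time shifts. Every $u\in\Omega$ satisfies
$$u_t\ge e^{s-t}u_s\qquad(s\le t). \tag{4}$$

For continuous $0\le\varphi\le1$, put $\Gamma_\varphi(\mu)=\max_{q\in\mathcal E}\mathbb E_{z\sim\gamma}\varphi(g_{q,\mu}(z))$. This is continuous in $\mu$, and $\nu_j(\varphi)\le\Gamma_\varphi(\mu_j)$. The terms with $j<e^{-A}n$ contribute at most $e^{-A}$ to the average in (3). Passing to the limit and then letting $A\to\infty$ gives
$$u_0(\varphi)\le\sup_{t\le0}\Gamma_\varphi(u_t). \tag{5}$$

**Step 2: a minimal family.** By Zorn's lemma, choose a minimal nonempty compact shift-invariant set $\Omega_0\subseteq\Omega$. Put $\mathcal M=\{u_0:u\in\Omega_0\}$. We claim that for open $O\subseteq K$,
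$$\mu(O)>0\text{ for some }\mu\in\mathcal M\quad\Longrightarrow\quad\inf_{\mu\in\mathcal M}\mu(O)>0. \tag{6}$$
For some $c>0$, the set $\{u\in\Omega_0:u_0(O)>c\}$ is open and nonempty. Its shifts cover $\Omega_0$ by minimality, and finitely many suffice by compactness. Hence there is an $A$ such that every $u\in\Omega_0$ has $u_t(O)>c$ for some $t\in[-A,0]$. By (4), $u_0(O)\ge ce^{-A}$, which proves (6).

In particular, all members of $\mathcal M$ have the same support $S$. Suppose that $S$ has at least two points. Choose $x^*\in S$ of largest norm and define the affine function $\ell(x)=\langle x^*,x^*-x\rangle$. On $S$ we have $\ell(x)\ge|x-x^*|^2/2$. Put
$$\Phi(\delta)=\sup_{\mu\in\mathcal M}\mu(\ell<\delta).$$
Since $x^*\in S$, we have $\Phi(\delta)>0$ for every $\delta>0$. Approximating the indicator from below in (5) gives
$$\Phi(\delta)\le\sup_{\mu\in\mathcal M,\,q\in\mathcal E}\ \mathbb P_{z\sim\gamma}\big(\mu^z(\ell)<\delta\big). \tag{7}$$

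**Step 3: the edge cannot be replenished.** By (6), $c_0=\inf_{\mu\in\mathcal M}\mu(\ell)>0$. By (2), $\mu^z(\ell)\ge c_0e^{-\omega(R)\Lambda}$. So (7) shows that $\Phi(\delta)\to0$ as $\delta\to0$.

Choose $\bar\delta>0$ with $\omega(2\sqrt{2\bar\delta})\le1/8$. By (6), $b=\inf_{\mu\in\mathcal M}\mu(\ell<\bar\delta)>0$. Let $0<\delta'<\delta\le\bar\delta$. If $\mu^z(\ell)<\delta'$, then Markov's inequality and (2), applied on $S\cap\{\ell<\bar\delta\}$, give
$$1-\frac{\delta'}{\delta}\le\mu^z(\ell<\delta)\le\frac{\mu^z(\ell<\delta)}{\mu^z(\ell<\bar\delta)}\le\frac{e^{\Lambda/8}\,\Phi(\delta)}{b}.$$
Since $M=\mathbb E_\gamma e^{\Lambda/4}$ is finite, (7) and Markov's inequality yield
$$\Phi(\delta')\le\frac{M\,\Phi(\delta)^2}{b^2(1-\delta'/\delta)^2}.$$

Put $C=16M/b^2$ and choose $\delta\le\bar\delta$ with $\Phi(\delta)\le1/(4C)$. For $\delta_j=\delta(1+2^{-j})/2$ we obtain $\Phi(\delta_{j+1})\le C4^j\Phi(\delta_j)^2$. By induction, $\Phi(\delta_j)\le4^{-j}\Phi(\delta)$. Hence $\Phi(\delta/2)=0$, a contradiction.

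So $S$ is a single point. Members of $\mathcal M$ are limit points of $(\mu_n)$, which completes the proof. ∎

### B.3 Proofs of Theorem 2 and Proposition 4

**Lemma 6.** *With free encoders and a pool $\mu$ on $K$, the optimal output laws $\nu$ are the maximizers of $\int\log f\,d\mu$, where $f(x)=\int G(|x-y|)\nu(dy)$. They exist and are supported in $K$. For $y\in\operatorname{supp}\nu$, put $w_y(x)=G(|x-y|)/f(x)$. Then:*

*(i) $\Psi(y'):=\int G(|x-y'|)f(x)^{-1}\mu(dx)\le1$ for all $y'\in\mathbb R^d$.*

*(ii) $w_y\mu$ is a probability measure with mean $y$, and $\int w_y\,\nu(dy)=1$.*

*(iii) On $K$, $G(R)\le w_y\le1/G(R)$, and $\log w_y$ is $R/\sigma^2$-Lipschitz.*

*Proof.* For a fixed decoder with output law $\nu$, the Gibbs variational principle shows that the minimal loss is $-\int\log f\,d\mu$. Every law on $\mathbb R^d$ is the output law of some decoder. Projecting mass from outside $K$ onto $K$ strictly increases $f$ on $K$. So maximizers are supported in $K$, and they exist by compactness.

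Differentiating the objective from $\nu$ toward $\delta_{y'}$ gives (i). Since $\int\Psi\,d\nu=1$, we have $\Psi=1$, and hence $\nabla\Psi=0$, on $\operatorname{supp}\nu$. This gives (ii). Finally, $G(R)\le f\le1$ on $K$, and $\sigma^2\nabla\log w_y(x)$ is $y$ minus an average of points of $K$. This gives (iii). ∎

*Proof of Theorem 2.* Let $m$ and $V_n$ be the mean and variance of $\mu_n$. Conditionally on the past, draw $Y\sim\nu_n$ and then $X\sim w_Y\mu_n$. By Lemma 6, $X\sim\mu_n$ and $\mathbb E[X|Y]=Y$. Therefore
$$V_n-\mathbb E|Y-m|^2=\mathbb E|X-Y|^2\ge G(R)\iint|x-y|^2\mu_n(dx)\nu_n(dy)\ge G(R)V_n .$$
Since $V_{n+1}\le\int|x-m|^2d\mu_{n+1}$, we get $\mathbb EV_{n+1}\le\big(1-\frac{G(R)}{n+1}\big)\mathbb EV_n$. Thus $\mathbb EV_n\le R^2(n/2)^{-G(R)}$. Now apply Lemma 5 and Markov's inequality. ∎

*Proof of Proposition 4.* The reduction to maximizing $\int\log f\,d\mu$ does not need compact support. By induction, $\mu_n=\frac1n\mu_1+\frac{n-1}n\,\nu_1*\mathcal N(0,\sigma^2I_d)$. The law $\nu_1$ maximizes the objective for the first component. It is the unique maximizer for the second, by Gibbs' inequality and injectivity of Gaussian convolution. ∎

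### B.4 Proof of Theorem 3

Throughout, $\sigma\to0$. Constants depend only on the dataset, and estimates are uniform over generations. Set
$$\theta=G(R)^{10},\qquad L=\log(1/\theta)=5R^2/\sigma^2,\qquad\rho=\sigma^6,\qquad\eta=\sigma^{1/2}.$$

**Time.** We say that generation $n$ takes *time* $\varepsilon=1/(n+1)$, so it is reached at time $\log n+O(1)$. A *block* is a run of generations of total time in $[L,L+1]$. Mass present at the start of a block is multiplied by at most $\theta$ by its end. We drop the index $n$ and write $\Delta$ for the change over one generation.

**Clusters.** We track a decomposition $\mu=\sum_i\mu^{(i)}$ into at most $T$ nonzero measures, with masses $p_i$ and means $m_i$. Let $s_{ij}=|m_i-m_j|$. Let $s=\min_{i\ne j}s_{ij}$, or $s=R$ if there is only one cluster.

Assigning each output to its nearest mean splits $\nu=\sum_i\nu^{(i)}$, with masses $v_i$. We update $\mu^{(i)}$ to $(1-\varepsilon)\mu^{(i)}+\varepsilon\nu^{(i)}$. Its new mass $p_i^+$ is at least $p_i/2$, and
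$$\Delta p_i=\varepsilon(v_i-p_i),\qquad\Delta m_i=\frac{\varepsilon}{p_i^+}\int(y-m_i)\,d\nu^{(i)} .$$

The decomposition has *radius $r$* if each $\mu^{(i)}$ has mass at most $2\theta$ outside the closed ball $B_i$ of radius $r$ about $m_i$. In that case put
$$P_j(y)=\int_{B_j}w_y\,d\mu^{(j)},\qquad F_{ji}=\int P_j\,d\nu^{(i)}\quad(j\ne i).$$
We call $F_{ji}$ the *flux* from $j$ to $i$.

**Lemma 7 (one generation).** *Suppose the decomposition has radius $r$, and $r+\sigma=o(s)$.*

*(i) Every flux is at most $G(s/2)$. Every $y\in\operatorname{supp}\nu$ assigned to $i$ satisfies*
$$|y-m_i|\le(1-e^{-2Rr/\sigma^2})\,r+O(G(s/2)).$$

*(ii) We have $v_i\le2p_i$ and $v_i=p_i+o(1)$. If $v_i>0$, then $p_i\ge G(R)/2$.*

*(iii) With sums over $j\ne i$,*
$$v_i-p_i=\sum(F_{ji}-F_{ij})+O(\theta),$$
$$\int(y-m_i)\,d\nu^{(i)}=\sum F_{ji}(m_j-m_i)+O\Big(r\sum(F_{ji}+F_{ij})+\theta\Big).$$
*The total mass and first moment of any group of clusters change by $O(\varepsilon(F+\theta))$, where $F$ is the total flux into and out of the group.*

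*(iv) If also $r+G(s/2)=o(\sigma^2)$, then $F_{ji}\le(1+o(1))\,v_iG(s_{ij})$, with equality when $v_j>0$.*

*Proof.* Let $A_j=\int_{B_j}f^{-1}d\mu^{(j)}$. From $\Psi(m_j)\le1$ we get $A_j\le1/G(r)$, so
$$P_j(y)\le G\big((|y-m_j|-r)_+\big)/G(r).$$
Also $\sum_jP_j(y)=1-O(\theta/G(R))$. Thus $P_i(y)\ge1/(2T)$ for some $i$, which forces $|y-m_i|=O(r+\sigma)=o(s)$. So $y$ is assigned to this $i$, and the same display gives $P_j(y)\le G(s/2)$ for $j\ne i$. Consequently $P_i(y)=1-O(G(s/2))=1-o(1)$.

Since $w_y\le1/G(R)$, it follows that $\mu^{(i)}(B_i)\ge G(R)/2$. Since $\int P_i\,d\nu\le p_i$, it also follows that $v_i\le(1+o(1))p_i$. Both sets of masses sum to one, so (ii) holds.

The normalized restriction of $\mu^{(i)}$ to $B_i$ has mean $m_i+O(\theta/G(R))$. By Lemma 6(iii), the normalized restriction of $w_y\mu^{(i)}$ dominates $e^{-2Rr/\sigma^2}$ times that measure. Its mean is therefore within $(1-e^{-2Rr/\sigma^2})r+O(\theta/G(R))$ of $m_i$. By Lemma 6(ii), that mean is within $R(1-P_i(y))$ of $y$. This proves (i).

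For (iii), draw $Y\sim\nu$ and let $I$ be its cluster. Then draw $(J,X)$ from the law $w_Y(x)\mu^{(j)}(dx)$ on pairs $(j,x)$. The marginal law of $(J,X)$ is $\mu^{(j)}(dx)$, and $\mathbb E[X|Y]=Y$. So for any affine $\psi$ and any group $D$,
$$\sum_{i\in D}\big(\nu^{(i)}(\psi)-\mu^{(i)}(\psi)\big)=\mathbb E\big[\psi(X)(\mathbf 1_{I\in D}-\mathbf 1_{J\in D})\big].$$
Now $\mathbb P(X\notin B_J)=O(\theta)$ and $\mathbb P(J=j,\,X\in B_j,\,I=i)=F_{ji}$. Taking $\psi=1$, $\psi=x-m_i$ and $\psi=x$ gives (iii).

Under the hypothesis of (iv), part (i) gives $|y-m_i|=o(\sigma^2)$. Hence $P_j(y)=(1+o(1))A_jG(s_{ij})$ for all $j$, including $j=i$. We know that $A_j\le1+o(1)$. If $v_j>0$, applying the last identity to a point assigned to $j$ gives $A_j=1+o(1)$. Integrating over $\nu^{(i)}$ proves (iv). ∎

Call the pool *settled at* $\pi$ if it has a decomposition of radius $\rho$ whose masses and means are within $o(\sigma^2)$ of the masses and locations of the atoms of $\pi$.

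**Lemma 8 (one merge).** *Suppose the pool is settled at $\pi_{j-1}$. Put $h=h_j$ and $t_h=\sigma^2/(2h^2G(h))$. After time $(1+o(1))t_h$, the pool is settled at $\pi_j$. Moreover, $\nu\to\pi_{j-1}$ uniformly over an initial period of length $(1-o(1))t_h$.*

*Proof.* Label the closest pair $1,2$. Fix $\beta>0$ such that all other pairs of atoms are at distance at least $h+2\beta$. The *approach phase* lasts until $s_{12}<\eta$ or $\min(p_1,p_2)\le\theta$. Let $U$ be the running sum of $\varepsilon G(s)$ over this phase.

**Step 1: three invariants.** We show by induction that during the approach phase:

- (A) the decomposition has radius $2\rho$;
- (B) every other pair of means is at distance at least $s_{12}+\beta$, so that $s=s_{12}$;
- (C) $U\le1/\sigma$.

Assume that these have held so far. Then all of Lemma 7 applies, because $G(s/2)\le G(\eta/2)=e^{-1/(8\sigma)}$.

*Invariant (A).* By Lemma 7(i) and (ii), new points lie within $O(\sigma^{10})$ of their cluster's mean, and $\Delta m_i=O(\varepsilon\sigma^{10})$. So the means move by $O(\sigma^8)=o(\rho)$ in a block. A block that starts with radius $\rho$ therefore has radius $2\rho$ throughout. It also ends with radius $\rho$, because the older mass has shrunk to at most $\theta$.

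*Invariant (B).* By Lemma 7(iv), every flux other than $F_{12}$ and $F_{21}$ satisfies
$$F_{li}=O(p_iG(s+\beta))=O(\rho\,p_iG(s)).$$
Also $\theta/G(R)\le\rho G(s)$. Apply Lemma 7(iii) to each cluster other than $1,2$, and to the union of $1$ and $2$. It shows that
$$\text{their masses and means change by }O(\rho U)=O(\sigma^5)\text{ in total.} \tag{8}$$

For $\{i,i'\}=\{1,2\}$, put $\lambda_i=1-v_i/p_i$ and $\alpha_i=F_{i'i}/p_i^+$. Then $0\le\alpha_i=O(G(s))$. The total flux into $i$ is $O(p_iG(s))$. If $v_i>0$, then $\theta/p_i=O(\rho G(s))$, and the mass balance bounds the total flux out of $i$ by $O(p_i(|\lambda_i|+G(s)))$. Lemma 7(iii) then gives
$$\lambda_i\ge-O(G(s)),\qquad\Delta m_i=\varepsilon\alpha_i(m_{i'}-m_i)+O\big(\varepsilon\rho(|\lambda_i|+G(s))\big). \tag{9}$$
Both statements are trivial if $v_i=0$.

We have $\Delta\log p_i\le-\varepsilon\lambda_i$, and $p_i\ge\theta/2$ through the end of the phase. Hence $\sum\varepsilon\lambda_i\le L+1$. Combining this with the lower bound in (9),
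$$\sum\varepsilon|\lambda_i|=O(L+U)=O(\sigma^{-2}). \tag{10}$$
So the error terms in (9) total $O(\sigma^4)$.

Let $\tilde s$ start at the initial value of $s$ and have increments $-\varepsilon(\alpha_1+\alpha_2)s$. Then $\tilde s$ is nonincreasing and $s=\tilde s+O(\sigma^4)$. The main terms in (9) move $m_1$ and $m_2$ by a combined distance equal to the decrease of $\tilde s$. Any other distance thus decreases by at most the decrease of $s$ plus $O(\sigma^4)$. This preserves (B).

*Invariant (C).* Suppose $v_1v_2>0$. By (8), the heavier of the two clusters has mass bounded below. Lemma 7(ii) and (iv) then give $\alpha_i=(1+o(1))G(s)$ for that cluster. So $\tilde s$ falls by at least $\varepsilon\eta G(s)/2$. These generations therefore contribute $O(1/\eta)$ to $U$.

In every other generation, $\lambda_1=1$ or $\lambda_2=1$. By (10), these contribute $O(\sigma^{-2}G(\eta))=o(1)$. Hence $U=O(\sigma^{-1/2})$, which preserves (C) and completes the induction. Since $G(s)\ge G(R)$ and $\sum\varepsilon$ diverges, the phase ends.

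**Step 2: duration of the approach.** While $U\le\sigma$, all masses and means are within $O(\sigma)$ of their initial values. During this period the phase continues, $\nu\to\pi_{j-1}$ uniformly, and both $\alpha_1$ and $\alpha_2$ equal $(1+o(1))G(s)$. Thus
$$\Delta\tilde s=-(2h+o(1))\,\varepsilon\,G(\tilde s).$$
In particular, $\tilde s$ passes $s_*=h-\sigma^{3/2}$ during this period. Each increment is $o(\sigma^2)$, so
$$\Delta\frac1{G(\tilde s)}=-(1+o(1))\frac{2h^2}{\sigma^2}\,\varepsilon .$$
Initially $1/G(\tilde s)=(1+o(1))/G(h)$, while $G(s_*)/G(h)=\exp((h+o(1))\sigma^{-1/2})$. Passing $s_*$ therefore takes time $(1+o(1))t_h$. Afterwards $G(s)\ge G(s_*)/2$, so by (C) the rest of the phase takes time $O(1/(\sigma G(s_*)))=o(t_h)$.

**Step 3: settling.** Now combine clusters $1$ and $2$. Under either stopping condition, the new decomposition has radius $2\eta$. By (8), its masses and means are within $o(\sigma^2)$ of those of $\pi_j$. The atoms of $\pi_j$ are distinct, so masses and separations are bounded below.

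Call a quantity *negligible* if it is $O(e^{-c/\sigma^2})$ for some $c>0$. While the radius is at most $3\eta$, Lemma 7(i) and (iii) show that masses and means move at negligible speed. Their total change over any time $\exp(O(\sigma^{-3/2}))$ is then negligible.

Put $\kappa=\exp(-6R\eta/\sigma^2)$. Every negligible quantity is $o(\kappa\rho)$. Suppose a block starts with radius $r\in[\rho,2\eta]$. By induction through the block, the radius stays at most $r$ plus a negligible amount. Indeed, under that hypothesis Lemma 7(i) places each new point within $(1-\kappa/2)r$ of its cluster's mean, and the motion of the mean is too small to break this bound. The block therefore ends with radius $(1-\kappa/2)r$.

After $O(\kappa^{-1}\log(1/\sigma))$ blocks the radius is $\rho$. This takes time $\exp(O(\sigma^{-3/2}))=o(t_h)$, and the pool is then settled at $\pi_j$. ∎

*Proof of Theorem 3.* The real data are settled at $\pi_0$, with one cluster per point. Apply Lemma 8 successively for $j=1,\dots,T-1$. The total time is $\sum_j(1+o(1))t_{h_j}=(1+o(1))t_H$.

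At the end there is one cluster, of radius $\rho$. The left side of (1) is then at most
$$\rho^2e^{4R\rho/\sigma^2}+2\theta R^2e^{4R^2/\sigma^2}=o(\sigma^2).$$
Lemma 5 gives $\log N\le(1+o(1))t_H$. Conversely, during the merge of height $H$, the output law stays close to a measure with at least two atoms for time $(1-o(1))t_H$. This proves (b).

The generation in (a) is reached at time $1/G(r)+O(1)$. The first $j$ merges have heights below $r$, so they take time $o(1/G(r))$. If $j<T-1$, then $1/G(r)=o(t_{h_{j+1}})$, and Lemma 8 gives $\nu_n\to\pi_j$. If $j=T-1$, the loop has already collapsed to the mean of the pool. By Lemma 6(ii) the population loop preserves this mean, so $\nu_n=\pi_{T-1}$. ∎
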